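# Limits to the Power of Selective Inference for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Bien and Witten gave a test for a difference in means between two estimated clusters whose selective type I error rate is exactly the nominal level $\alpha$. We exhibit two settings, both with a growing number of clusters, in which the means are far apart and yet a large class of tests has asymptotic power at most $\alpha$.

In the first, $n$ observations come from two equally sized, sufficiently separated Gaussian groups in any fixed dimension $q\ge2$. The single linkage dendrogram is cut into $\kappa n$ clusters, for a small constant $\kappa$. The two largest clusters recover the groups up to a small fraction of errors. Nevertheless, every exact selective test has power tending to $\alpha$ if the separation is $o(\sqrt{\log n})$ standard deviations.

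In the second, we use average or centroid linkage on one feature, and compare a cluster of one observation with its neighbor. Both are recovered exactly. Every test that controls the selective type I error rate has asymptotic power at most $\alpha$, at any separation of order strictly between $\sqrt{\log n}$ and $n^{1/3}$.

In each setting the order of the threshold is sharp, and the test of Gao, Bien and Witten attains it.

## 1 Introduction

A test that follows clustering must account for the fact that the data chose the hypothesis. One way to do so is to condition on the clusters. Conditioning discards information, but one might expect enough to remain when the clusters are accurate and the sample is large. We show that this can fail completely.

We work in the model of Gao, Bien and Witten (2024), hereafter GBW. There are $n$ independent observations of $q$ features,

$$X_i\sim N_q(\mu_i,\sigma^2\mathbf I_q),\qquad i=1,\dots,n,\tag{1}$$

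which form the rows of $\mathbf X$. The mean matrix $\boldsymbol\mu$ is unknown. The variance is known, so we set $\sigma=1$. Write $\bar\mu_{\mathcal G}$ and $\bar X_{\mathcal G}$ for averages over a set $\mathcal G$ of observations. Hierarchical clustering yields a partition $\mathcal C(\mathbf X)$ into $K$ clusters, and for two of them we test

$$H_0:\ \bar\mu_{\hat{\mathcal C}_1}=\bar\mu_{\hat{\mathcal C}_2}.\tag{2}$$

Given that the two clusters were selected, the GBW test rejects a true null hypothesis with probability exactly $\alpha$. We ask how far its power can be improved, and prove two impossibility results.

1. **Exact tests (Theorem 1).** Take two equally sized Gaussian groups at distance $\delta$ in fixed dimension $q\ge2$. Apply single linkage with $K$ equal to a small constant fraction of $n$. Once $\delta$ exceeds a constant, the two largest clusters nearly coincide with the groups. Yet every exact test has power tending to $\alpha$ as long as $\delta=o(\sqrt{\log n})$. In particular, the GBW p-value is asymptotically uniform under a fixed alternative.

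2. **All valid tests (Theorem 2).** For $q=1$ and average or centroid linkage, we construct means for which the algorithm, with $K\asymp n^{1/3}$, recovers two neighboring true clusters at distance $\delta$. One of them is a single observation. If $\sqrt{\log n}\ll\delta\ll n^{1/3}$, then no test with selective type I error control has asymptotic power above $\alpha$.

In both examples the clustering succeeds with probability tending to one. The cause of the failure is also the same: the untested clusters hold a tested cluster in place, so that the difference in empirical means can hardly vary without changing the clustering.

Low power after conditioning has been noticed before. GBW obtained large p-values for visibly different penguin clusters, and traced them to a test statistic near the edge of its truncation set. Hivert et al. (2024) saw a related test fail in simulations with intervening clusters, and Wu, Bien and Panigrahi (2025) found empirically that randomizing the merges increases power. On the theoretical side, Fithian, Sun and Taylor (2014) studied the information left over after selection, and Kivaranovic and Leeb (2021) showed that the usual truncated Gaussian intervals can have infinite expected length. Neufeld, Perry and Witten (2026) review this literature. We know of no earlier result showing that a whole class of selective tests has trivial limiting power after a successful hierarchical clustering.

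Our starting point is Lemma 1 of GBW: if translating two clusters preserves them, then it preserves every merge below the cut. Proposition 1 below is the classical completeness argument (Lehmann and Romano, 2005, Chapter 4), which Fithian et al. (2014) brought to selective inference. The link between single linkage and percolation is due to Hartigan (1981) and Penrose (1995). We also use two standard percolation devices, sprinkling and local modification.

Section 2 defines the two classes of tests. Sections 3 and 4 present the two examples, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Bounding the power of a selective test

### 2.1 Valid tests and exact tests

Fix $\alpha\in(0,1)$ and two disjoint, non-empty groups $\mathcal G_1,\mathcal G_2$. Let $A=\{\mathcal G_1,\mathcal G_2\in\mathcal C(\mathbf X)\}$. A test specifies, for each such pair, a rejection probability $\psi(\mathbf X)\in[0,1]$. It may use all of the data and unlimited computation.

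**Definition 1.** A test is *valid* if $\mathbb E_{\boldsymbol\mu}[\psi\mid A]\le\alpha$ whenever $\bar\mu_{\mathcal G_1}=\bar\mu_{\mathcal G_2}$ and $\mathbb P_{\boldsymbol\mu}(A)>0$. It is *exact* if equality always holds in these cases.

Validity is control of the selective type I error rate. A valid test that is unbiased, meaning that its conditional power is at least $\alpha$ at every alternative, is exact by continuity in $\boldsymbol\mu$.

Define

$$\nu_i=\frac{\mathbb 1\{i\in\mathcal G_1\}}{|\mathcal G_1|}-\frac{\mathbb 1\{i\in\mathcal G_2\}}{|\mathcal G_2|},\qquad s=\|\nu\|,\qquad V=\mathbf X^T\nu,\qquad \Delta=\boldsymbol\mu^T\nu.$$

Then $V=\bar X_{\mathcal G_1}-\bar X_{\mathcal G_2}$ has distribution $\gamma_\Delta=N_q(\Delta,s^2\mathbf I_q)$, and is independent of $\mathbf U=\mathbf X-\nu V^T/s^2$. The event $A$ says that $V$ lies in the set

$$\mathcal V=\{v\in\mathbb R^q:\ \mathcal G_1,\mathcal G_2\in\mathcal C(\mathbf U+\nu v^T/s^2)\},\tag{3}$$

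which depends only on $\mathbf U$.

The GBW p-value $p(\mathbf X)$ is the upper tail probability at $\|V\|$ of an $s\chi_q$ variable truncated to $\hat{\mathcal S}=\{\phi\ge0:\phi V/\|V\|\in\mathcal V\}$. Theorem 1 of GBW states that rejecting when $p(\mathbf X)\le\alpha$ is an exact test.

### 2.2 Interpreting $\mathcal V$

Replacing $V$ by $v$ translates $\mathcal G_1$ rigidly by

$$y=\frac{|\mathcal G_2|}{|\mathcal G_1|+|\mathcal G_2|}\,(v-V).\tag{4}$$

It translates $\mathcal G_2$ in the opposite direction and leaves the other observations fixed. Thus $\mathcal V$ records how much room the two clusters have. The next result shows that this room limits the power of every exact test.

Let $Q_\Delta$ and $Q_0$ denote $\gamma_\Delta$ and $\gamma_0$ conditioned on $\mathcal V$.

**Proposition 1.** *For any clustering algorithm, any exact test and any $\boldsymbol\mu$,*

$$\big|\mathbb E_{\boldsymbol\mu}[(\psi-\alpha)\mathbb 1_A]\big|\le\mathbb E_{\boldsymbol\mu}\big[d_{\rm TV}(Q_\Delta,Q_0)\,\mathbb 1_A\big].$$

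The proof is in Appendix A.1.

## 3 Exact tests after single linkage clustering

### 3.1 Two Gaussian groups

Let $\mathsf G(h)$ be the graph that joins observations at Euclidean distance at most $h$. Let $\hat h$ be the smallest $h$ for which $\mathsf G(h)$ has at most $K$ components. Almost surely, the $K$ single linkage clusters are the components of $\mathsf G(\hat h)$.

For even $n$, split the observations into two groups $\mathcal T_1,\mathcal T_2$ of size $n/2$, and set

$$\mu_i=\theta_k\ \text{ for } i\in\mathcal T_k,\qquad \theta_2=-\theta_1=(\delta/2,0,\dots,0)^T.\tag{5}$$

We take $K$ proportional to $n$, which amounts to cutting the dendrogram at a distance of order $n^{-1/q}$. This is the scale on which single linkage separates overlapping groups (Hartigan, 1981; Penrose, 1995). The output consists of two large clusters and many small ones, and we test the two large ones.

**Theorem 1.** *Fix $q\ge2$ and $\epsilon\in(0,1/10)$. There is $\kappa_0>0$ such that for every $\kappa\in(0,\kappa_0)$ there is $\delta_0$ with the following property. Assume (1) and (5) with $\delta=\delta_n\ge\delta_0$. Apply single linkage with $K=\lfloor\kappa n\rfloor$, and let $\hat{\mathcal C}_1,\hat{\mathcal C}_2$ be the two largest clusters. Then, as $n\to\infty$:*

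*(a) With probability tending to one, after relabeling, $|\hat{\mathcal C}_k\cap\mathcal T_k|\ge(1-\epsilon)n/2$ for $k=1,2$, and $\|\bar\mu_{\hat{\mathcal C}_1}-\bar\mu_{\hat{\mathcal C}_2}\|\ge(1-2\epsilon)\delta$.*

*(b) If $\delta=o(\sqrt{\log n})$, then every sequence of exact tests rejects (2) with probability tending to $\alpha$. In particular, $p(\mathbf X)$ converges in distribution to $\mathrm{Uniform}(0,1)$.*

*(c) If $\delta\ge100\sqrt{\log n}$, then $p(\mathbf X)\to0$ in probability.*

Appendices A.2 and A.4 contain the proof. A partition has at most one pair of clusters that are both larger than $n/3$. So on the event in (a), choosing the two largest clusters involves no selection beyond the event $A$.

For prespecified groups of the same sizes, a classical test detects any difference of larger order than $n^{-1/2}$. Here an exact test needs a difference of order $\sqrt{\log n}$. That is the order at which the two groups stop overlapping altogether.

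### 3.2 Why the clusters cannot move

The main step toward Theorem 1(b) is the following.

**Proposition 2.** *Under the assumptions of Theorem 1(b), let $\tau=n^{-1-1/(2q)}$, and define $V$ and $\mathcal V$ for the pair $\hat{\mathcal C}_1,\hat{\mathcal C}_2$. With probability tending to one, every $v\in\mathcal V$ with $\|v\|\le10\delta$ satisfies $\|v-V\|\le3\tau$.*

The proof is in Appendix A.3, and the idea is as follows. The cluster $\hat{\mathcal C}_1$ is porous, and its pores hold a number of singleton clusters proportional to $n$. Each singleton clears $\hat{\mathcal C}_1$ by a random margin on the scale $n^{-1/q}$, so the smallest margin is about $n^{-1-1/q}$. A larger translation causes a collision. However, the log-likelihood ratio between $\gamma_\Delta$ and $\gamma_0$ has slope of order $n\delta$, so it is nearly constant over such a short distance.

It is important that Proposition 2 also rules out distant positions. A tiny piece of $\mathcal V$ nearer to the origin could otherwise carry most of $Q_0$.

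## 4 Valid tests after average or centroid linkage clustering

### 4.1 An observation between two large groups

Theorem 1 does not cover conservative tests. We now show that giving up exactness is not a general remedy.

Let $q=1$, and use squared Euclidean distance. The dissimilarity between two clusters is

$$d(\mathcal G,\mathcal G')=(\bar X_{\mathcal G}-\bar X_{\mathcal G'})^2+\beta\,(S^2_{\mathcal G}+S^2_{\mathcal G'}),\qquad S_{\mathcal G}^2=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}(X_i-\bar X_{\mathcal G})^2,\tag{6}$$

where $\beta=1$ for average linkage and $\beta=0$ for centroid linkage.

The data consist of $m$ widely spaced *units*. Unit $j$ has center $c_j=100\delta j$ and contains five true clusters:

- the single observation $j$, with mean $c_j$;
- two groups $\mathcal H_j^-$ and $\mathcal H_j^+$ of $m^2$ observations each, with means $c_j-\delta$ and $c_j+\delta$;
- two outer groups of $m^2$ observations each, with means $c_j-2.5\delta$ and $c_j+2.5\delta$.

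Thus $n=4m^3+m$. We take $K=4m+1$, one more than the number of large groups. Let $A_j$ be the event that $\{j\}$ and $\mathcal H_j^-$ are both clusters.

**Theorem 2.** *In this design, with either linkage, let $m\to\infty$ and $\delta/\sqrt{\log n}\to\infty$.*

*(a) With probability tending to one, there is exactly one index $J$ for which $A_J$ occurs. Moreover, $m\,\mathbb P(A_j)\to1$ uniformly in $j$.*

*(b) If $\delta=o(n^{1/3})$, then every valid test of $\{j\}$ against $\mathcal H_j^-$ has conditional power at most $\alpha+o(1)$ given $A_j$, uniformly over tests and over $j$. Hence the pair $\{J\},\mathcal H_J^-$ is declared different with probability at most $\alpha+o(1)$.*

*(c) If $\delta/n^{1/3}\to\infty$, then the GBW test declares this pair different with probability tending to one.*

Appendix A.6 gives the proof. By symmetry, the same statements hold for $\mathcal H_J^+$.

The observation that survives as a singleton is the one lying most nearly midway between its neighbors. Given that it survives, it is within about $1/m$ of the midpoint. We show that this remains true even if its mean equals that of $\mathcal H_j^-$. The outer group prevents it from surviving on the other side of $\mathcal H_j^-$.

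The proof of (b) uses validity at a single null matrix, in which all observations of the two clusters share one mean. So (b) also applies to tests of the narrower null hypothesis used by Yun and Barber (2023) and Chen and Gao (2026).

### 4.2 The example is extremal for its recovery probability

Part (c) follows from an elementary bound, proved in Appendix A.5.

**Proposition 3.** *Let $q=1$ and $\zeta=|\Delta|/s>0$. For any clustering algorithm,*

$$\mathbb P\big(A,\ p(\mathbf X)>\alpha\big)\le\Phi(-\zeta/2)+\frac{\log(1/\alpha)}{\zeta}.$$

Thus, with one feature, the GBW test has conditional power tending to one whenever $\zeta\,\mathbb P(A)\to\infty$. In Theorem 2 we have $\zeta\,\mathbb P(A_j)\sim\delta/m$, and every valid test fails when this tends to zero. In this sense, average and centroid linkage can be as costly to condition on as any clustering algorithm.

## 5 Discussion

Both examples are easy if the guarantee or the clustering is changed.

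In Theorem 2, all errors $|X_i-\mu_i|$ are below $2\sqrt{\log n}$ with probability tending to one. Rejecting when $|V|>4\sqrt{\log n}$ therefore has vanishing *unconditional* error and power tending to one. The gap between $\sqrt{\log n}$ and $n^{1/3}$ is the cost of the conditional guarantee. Goeman and Solari (2024) give a general comparison of the two kinds of guarantee.

In Theorem 1, let $\mathbf Z$ be an independent standard Gaussian matrix. We may cluster $(\mathbf X+\mathbf Z)/\sqrt2$ and apply a Wald test to $(\mathbf X-\mathbf Z)/\sqrt2$, as in Rasines and Young (2023) and Leiner et al. (2025). By Theorem 1(a), this has power tending to one for any fixed $\delta\ge\sqrt2\,\delta_0$. Randomization thus raises the limiting power from $\alpha$ to one.

Several questions remain open. Both theorems let $K$ grow with $n$, so they do not conflict with the good power that GBW report for $K=3$. Neither covers Ward or complete linkage. We do not know whether a conservative valid test can be consistent in the setting of Theorem 1(b). Finally, the threshold $n^{1/3}$ is sharp for the design of Section 4, but another design might give a larger exponent.

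## References

Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

Deuschel, J.-D. and Pisztora, A. (1996). Surface order large deviations for high-density percolation. *Probability Theory and Related Fields* 104, 467–482.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *Journal of the American Statistical Association* 119, 332–342. arXiv:2012.02936.

Goeman, J. J. and Solari, A. (2024). On selection and conditioning in multiple testing and selective inference. *Biometrika* 111. arXiv:2207.13480.

Hartigan, J. A. (1981). Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association* 76, 388–394.

Hivert, B., Agniel, D., Thiébaut, R. and Hejblum, B. P. (2024). Post-clustering difference testing: valid inference and practical considerations. *Computational Statistics & Data Analysis* 193. arXiv:2210.13172.

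Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* 116, 845–857.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd edition. Springer.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association* 120.

Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Penrose, M. D. (1995). Single linkage clustering and continuum percolation. *Journal of Multivariate Analysis* 53, 94–109.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110. arXiv:2102.02159.

Wu, D., Bien, J. and Panigrahi, S. (2025). Hierarchical clustering with confidence. arXiv:2512.06522.

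Yun, Y.-J. and Barber, R. F. (2023). Selective inference for clustering with unknown variance. *Electronic Journal of Statistics* 17. arXiv:2301.12999.

## Appendix A: Proofs

We write "w.h.p." for "with probability tending to one". The positive constants $c,C$ may change from line to line and do not depend on $n$ or $\delta$.

### A.1 Proof of Proposition 1

Define the bounded function

$$F(\mathbf U)=\int_{\mathcal V}\big\{\psi(\mathbf U+\nu v^T/s^2)-\alpha\big\}\,d\gamma_0(v).$$

Exactness says that $\mathbb E F(\mathbf U)=0$ under every null $\boldsymbol\mu$. Under these nulls, $\mathbf U$ is a spherical Gaussian on the subspace $\{\mathbf u:\mathbf u^T\nu=0\}$, and its mean ranges over that whole subspace. This family is complete, so $F=0$ almost everywhere on the subspace.

Consequently, under any $\boldsymbol\mu$, we have $\int\psi\,dQ_0=\alpha$ almost surely on $A$. Given $\mathbf U$ and $A$, the law of $V$ is $Q_\Delta$. Therefore

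$$\mathbb E_{\boldsymbol\mu}[(\psi-\alpha)\mathbb 1_A]=\mathbb E_{\boldsymbol\mu}\Big[\Big(\int\psi\,dQ_\Delta-\int\psi\,dQ_0\Big)\mathbb 1_A\Big].$$

The result follows because $0\le\psi\le1$. ∎

### A.2 Proof of Theorem 1(a)

We use one result from percolation theory.

**Lemma A.1** (Deuschel and Pisztora, 1996, Theorem 1.1). *For $q\ge2$ and $\eta\in(0,1/2)$ there are $p_0<1$ and $c>0$ with the following property. Let the sites of $\{1,\dots,N\}^q$ be open independently, each with probability at least $p_0$. For all large $N$, with probability at least $1-e^{-cN^{q-1}}$, some nearest-neighbor connected set of open sites has size at least $(1-\eta)N^q$.*

The version with unequal probabilities follows from the version with equal ones by monotone coupling.

We also use a Poisson model. Let $f$ be the average of the densities of $N_q(\theta_1,\mathbf I_q)$ and $N_q(\theta_2,\mathbf I_q)$, both of which are bounded by 1. Let $\mathcal P$ be a Poisson process with intensity $nf$. It is the union of samples from the two components, with independent $\mathrm{Poisson}(n/2)$ sizes. Both sizes equal $n/2$ with probability at least $c/n$. Hence:

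$$\text{a property that fails for }\mathcal P\text{ with probability }o(1/n)\text{ holds w.h.p. for }\{X_1,\dots,X_n\}.\tag{A.1}$$

**Step 1: two connected cores.** Choose $R$ so that a standard Gaussian vector falls outside $[-R,R]^q$ with probability at most $\epsilon/4$. Put $\eta=\epsilon/\{8(2R+2)^q\}$.

Tile $\mathbb R^q$ by cubic *cells* of side $b=an^{-1/q}$. Two cells are adjacent if they share a face, and a cell is *occupied* if it contains a point. For $k=1,2$, let $\Lambda_k$ be a cube of $N^q$ cells with

$$\theta_k+[-R,R]^q\subset\Lambda_k\subset\theta_k+[-R-1,R+1]^q.$$

On $\Lambda_k$, the density $f$ is bounded below uniformly in $\delta$. We can therefore fix $a$ so large that:

- a Poisson process of intensity $nf/2$ occupies each cell of $\Lambda_k$ with probability at least $p_0$;
- $N^q\le\epsilon^2n/64$.

By Lemma A.1 and (A.1), w.h.p. $\Lambda_k$ contains a connected set $\Gamma_k$ of at least $(1-\eta)N^q$ occupied cells.

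Any fixed set of at most $\eta N^q$ cells of $\Lambda_k$ has volume at most $\epsilon/8$. By Hoeffding's inequality, it contains more than $\epsilon n/4$ observations with probability at most $e^{-\epsilon^2n/32}$. There are at most $2^{N^q}$ such sets, so w.h.p. $\Lambda_k\setminus\Gamma_k$ contains at most $\epsilon n/4$ observations. Also, w.h.p. at most $\epsilon n/4$ members of $\mathcal T_k$ lie outside $\Lambda_k$. Thus $\Gamma_k$ contains at least $(1-\epsilon)n/2$ members of $\mathcal T_k$.

Put $h_1=4\sqrt q\,b$. Points in the same or adjacent cells are within $h_1$ of each other, so the points in $\Gamma_k$ are connected in $\mathsf G(h_1)$.

**Step 2: the cut height.** Each observation is isolated in $\mathsf G(h_1)$ with probability at least $\{1-(2h_1)^q\}^{n-1}$. This converges to a positive constant, which we call $2\kappa_0$.

Moving one observation changes the number of isolated observations by at most a constant, because a ball of radius $h_1$ holds only boundedly many points that are more than $h_1$ apart. By the Efron–Stein inequality, this number has variance $O(n)$. So w.h.p. it exceeds $\kappa_0n$, and then $\hat h>h_1$ for $\kappa<\kappa_0$.

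Now fix such a $\kappa$. Choose $R'$ so that w.h.p. at most $\kappa n/2$ observations lie outside the two cubes $\theta_k+[-R',R']^q$. For a large constant $a_2$, these cubes can be covered by at most $\kappa n/4$ sets of diameter $h_2=a_2n^{-1/q}\ge h_1$. Then $\mathsf G(h_2)$ has at most $3\kappa n/4\le K$ components. Hence w.h.p.

$$h_1<\hat h\le h_2.\tag{A.2}$$

**Step 3: the cores lie in different clusters.** Choose $\delta_0\ge\max\{2R+4,\sqrt{12q}\}$ so large that, for $\delta\ge\delta_0$, both component densities are at most $(2a_2)^{-q}/2$ on the slab $[-1,1]\times\mathbb R^{q-1}$.

A self-avoiding path in $\mathsf G(h_2)$ from $\Lambda_1$ to $\Lambda_2$ has $\ell=\lfloor1/h_2\rfloor$ consecutive vertices in this slab. The expected number of such sequences of vertices is at most

$$n\,\big\{n(2h_2)^q(2a_2)^{-q}/2\big\}^{\ell-1}=n2^{-(\ell-1)}\to0.$$

So w.h.p. $\Gamma_1$ and $\Gamma_2$ lie in different clusters. All other clusters together hold at most $\epsilon n$ observations, so these two are the largest. In each of them, at most a fraction $\epsilon$ of the members come from the other group. This proves (a). ∎

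We record some consequences for this pair. Both sizes exceed $n/3$, and w.h.p. $\|\mathbf X-\boldsymbol\mu\|_F^2\le2nq$. Hence $\|V-\Delta\|\le s\sqrt{2nq}\le\sqrt{12q}\le\delta$. So w.h.p.

$$4/n\le s^2\le6/n,\qquad\|\Delta\|\le\delta,\qquad\|V\|\le2\delta.\tag{A.3}$$

### A.3 Proof of Proposition 2

We show that w.h.p. the following holds.

> **(C)** For every $y$ with $\tau\le\|y\|\le12\delta$, there are $i\in\hat{\mathcal C}_1$ and a singleton cluster $\{j\}$ such that $\|X_i+y-X_j\|<\hat h$.

**Step 1: (C) implies the proposition.** Let $v\in\mathcal V$, and let $h'$ be the distance at which the $(n-K)$th merge occurs in the translated data. Each of the $K$ clusters of the translated data is connected by edges of length at most $h'$. Each lies within $\hat{\mathcal C}_1$, within $\hat{\mathcal C}_2$, or within the remainder, and distances inside these three sets are unchanged.

So the original graph $\mathsf G(h')$ has at most $K$ components, which gives $h'\ge\hat h$. Points in different clusters of the translated data are therefore at distance at least $\hat h$.

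Suppose that $\|v\|\le10\delta$ and $\|v-V\|>3\tau$. By (A.3), the translation $y$ in (4) satisfies $\tau\le\|y\|\le12\delta$. This contradicts (C).

**Step 2: reduction to a fixed height and translation.** Fix $h\in[h_1,h_2]$ and $y$ with $\tau\le\|y\|\le12\delta$. Call two points $x,x'$ a *witness* for $(h,y)$ if:

1. $x$ is connected in $\mathsf G(h_1)$ to a connected set of occupied cells that includes more than half the cells of $\Lambda_1$;
2. every other point is farther than $h+\tau/4$ from $x'$;
3. $\|x+y-x'\|<h-\tau/4$.

In Steps 3 and 4 we prove that, uniformly in $(h,y)$,

$$\mathbb P\big(\mathcal P\text{ has no witness for }(h,y)\big)\le\exp\big(-n^{1/(2q)-o(1)}\big).\tag{A.4}$$

This suffices. Let $h$ range over a grid of spacing $\tau/4$ starting at $h_1$, and let $y$ range over a $\tau/4$-net of the annulus $\tau\le\|y\|\le12\delta$. There are polynomially many pairs, so by (A.1) the data w.h.p. have a witness for each.

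Given any $y'$ in the annulus, use (A.2) to choose a pair with $h\le\hat h\le h+\tau/4$ and $\|y-y'\|\le\tau/4$. The set of cells in property 1 overlaps $\Gamma_1$, so $x$ belongs to $\hat{\mathcal C}_1$. Property 2 makes $x'$ a singleton cluster. Property 3 gives $\|x+y'-x'\|<\hat h$. Hence (C) holds.

**Step 3: many blocks can be modified independently.** Fix an integer $L$, not depending on $n$, with $Lb\ge16h_2$. Group the cells into cubic *blocks* of $L^q$ cells. The *frame* of a block is its outer layer of cells, and the rest is its *interior*. Frames are connected because $q\ge2$. A block is *sealed* if every cell of its frame is occupied.

Let $g\in Lb\,\mathbb Z^q$ satisfy $\|y-g\|_\infty\le Lb/2$. We consider blocks $B$ that meet $\Lambda_1$, together with their translates $B+g$; the two coincide if $g=0$. All of these blocks lie within $C\delta$ of $\theta_1$. Since $\delta=o(\sqrt{\log n})$, on these blocks

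$$n^{-o(1)}=e^{-C\delta^2}\le f\le1.\tag{A.5}$$

Let $\mathcal F$ be generated by the points of $\mathcal P$ in all frames and in all unsealed blocks. Sealing depends only on frames. So, given $\mathcal F$, the interiors of the sealed blocks carry independent Poisson processes of intensity $nf$.

Call a cell *filled* if it is occupied or belongs to a sealed block. Let $\Gamma^+$ be the connected component of filled cells that includes more than half the cells of $\Lambda_1$, or the empty set if there is none. Call a block $B$ meeting $\Lambda_1$ *usable* if $B$ and $B+g$ are sealed and $B\subset\Gamma^+$. The set of usable blocks is $\mathcal F$-measurable.

To count the usable blocks, write $\mathcal P=\mathcal P'\cup\mathcal P''$, with independent parts of intensity $nf/2$. By Lemma A.1, except with probability $e^{-cN^{q-1}}$, the process $\mathcal P'$ occupies a connected set $\Gamma$ of more than half the cells of $\Lambda_1$. This set meets at least $cn$ blocks.

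From any family of blocks we can keep at least a third so that the sets $B\cup(B+g)$ are disjoint. Do so for the blocks meeting $\Gamma$. By (A.5), $\mathcal P''$ alone seals both blocks of each retained pair with probability $n^{-o(1)}$, independently across pairs. When it does, $B$ is usable, since $\Gamma\subset\Gamma^+$. By a Chernoff bound, there are $n^{1-o(1)}$ usable blocks, except with probability $\exp(-n^{1-o(1)})$.

When $\Gamma$ exists, the frame of every usable block is joined to $\Gamma$ by occupied cells. To see this, note that $\Gamma$ is connected and larger than a block, so it contains a frame cell. Join the usable frame to that cell by a path of filled cells. Each passage of this path through the interior of a sealed block can be rerouted along the frame of that block.

**Step 4: each usable block may contain a witness.** Let $B$ be usable, and put

$$u=\operatorname{center}(B)-(y-g)/2,\qquad e=y/\|y\|.$$

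Then $u$ and $u+y$ are within sup-norm distance $Lb/4$ of the centers of $B$ and $B+g$, respectively. The balls of radius $3h_2$ about these two points lie in the respective interiors.

Let $D_k$ be the ball of radius $h_1/10$ about $u-kh_1e/2$. Let $k^*+1$ be the first index for which $D_k$ is not contained in the interior of $B$. Then $k^*\le C$. Define the thin cap

$$W=\{z:\ h-\tau/2<\|z\|<h-\tau/4,\ \ \langle z,e\rangle\ge0.9\|z\|\}.$$

Consider the event that the interiors of $B$ and $B+g$ contain the following points and no others:

- one point $x_k\in D_k$ for each $k=0,\dots,k^*$;
- one point $x'=x_0+y+z$ with $z\in W$.

We check that $x_0,x'$ then form a witness.

For property 1, consecutive points $x_k$ are within $0.7h_1$ of each other. The last one is within $0.7h_1$ of a frame cell of $B$, and hence within $0.7h_1+\sqrt q\,b<h_1$ of a point in that cell. Step 3 joins this frame to $\Gamma$.

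For property 2, put $\hat z=z/\|z\|$. For $k\ge1$ we have $\langle x_0-x_k,\hat z\rangle\ge0.45kh_1-0.2h_1>0$. So for every $k\ge0$,

$$\|x'-x_k\|\ge\langle x'-x_k,\hat z\rangle\ge\|z\|+0.9\|y\|>h+0.4\tau.$$

All remaining points lie outside the interior of $B+g$, which contains the ball of radius $h+\tau/4$ about $x'$.

Property 3 holds by the definition of $W$.

The two interiors have bounded total intensity. By (A.5), each $D_k$ has intensity $n^{-o(1)}$. The cap $W$ has volume at least $c\tau h_1^{q-1}$. So, given $\mathcal F$, the event has probability at least

$$n^{-o(1)}\cdot n\tau h_1^{q-1}=n^{-1+1/(2q)-o(1)}.$$

Finally, choose $n^{1-o(1)}$ usable blocks with disjoint sets $B\cup(B+g)$, in an $\mathcal F$-measurable way. Their events are conditionally independent, so all of them fail with probability at most $\exp(-n^{1/(2q)-o(1)})$. The exceptional probabilities in Step 3 are smaller than this. This proves (A.4). ∎

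### A.4 Proof of Theorem 1(b) and (c)

**Part (b).** As $\{\mathcal G_1,\mathcal G_2\}$ ranges over the pairs with both sizes above $n/3$, the events $A$ are disjoint. By part (a), their union has probability tending to one. Summing Proposition 1 over these pairs, it suffices to show that $d_{\rm TV}(Q_\Delta,Q_0)\to0$ in probability for the selected pair.

For a fixed pair, $\mathbb P(A\mid\mathbf U)=\gamma_\Delta(\mathcal V)$, and so

$$\mathbb P\big(A,\ \gamma_\Delta(\mathcal V)<4^{-n}\big)\le4^{-n}.$$

There are at most $3^n$ pairs. Hence w.h.p. the selected pair satisfies $\gamma_\Delta(\mathcal V)\ge4^{-n}$. Put $\lambda=\delta^2/s^2$. By (A.3) and $\delta^2\ge24$, we have $\lambda\ge4n$, and thus $\gamma_\Delta(\mathcal V)\ge e^{-\lambda}$.

Let $\mathcal V_0=\mathcal V\cap\{\|v\|\le10\delta\}$. Since $\|\Delta\|\le\delta$, both $\gamma_\Delta$ and $\gamma_0$ give the set $\{\|v\|>10\delta\}$ mass at most

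$$\mathbb P(\chi_q^2>81\lambda)\le2^{q/2}e^{-20\lambda}.$$

In particular, $\gamma_\Delta(\mathcal V_0)\ge e^{-\lambda}/2$.

By Proposition 2 and (A.3), w.h.p. $\|v\|\le3\delta$ on $\mathcal V_0$. There $d\gamma_0/d\gamma_\Delta\ge e^{-\|v\|^2/(2s^2)}\ge e^{-4.5\lambda}$, so $\gamma_0(\mathcal V_0)\ge e^{-5.5\lambda}/2$. It follows that $Q_\Delta(\mathcal V_0)$ and $Q_0(\mathcal V_0)$ both tend to one.

The log-likelihood ratio of $\gamma_\Delta$ to $\gamma_0$ is $\langle v,\Delta\rangle/s^2$ plus a constant. By Proposition 2, it varies over $\mathcal V_0$ by at most

$$6\tau\delta/s^2\le1.5\,\delta\,n^{-1/(2q)}\to0.$$

Hence $d_{\rm TV}(Q_\Delta,Q_0)\to0$ in probability. Applying the conclusion to the GBW test at each level $\alpha$ shows that $p(\mathbf X)$ is asymptotically uniform.

**Part (c).** W.h.p. every observation is within $2\sqrt{\log n}\le\delta/50$ of its mean. Since $\hat h\le h_2\to0$, we then have $\hat{\mathcal C}_k\subset\mathcal T_k$, and $T=\|V\|\in[0.96\delta,1.04\delta]$.

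For $\phi\in[0.4T,0.6T]$, replacing $V$ by $\phi V/T$ translates the two clusters by $-t_1V$ and $t_2V$, where $t_1,t_2\ge0.13$ and $t_1+t_2\le0.6$. Consider the two translated clusters and the two remainders $\mathcal T_k\setminus\hat{\mathcal C}_k$. They lie in four balls of radius $\delta/50$ whose centers are at least $0.12\delta$ apart.

So $\mathsf G(h)$ is unchanged for all $h\le\hat h$, and $[0.4T,0.6T]\subset\hat{\mathcal S}$. Since $T/s\to\infty$,

$$p(\mathbf X)\le\frac{\mathbb P(s\chi_q\ge T)}{\mathbb P(0.4T\le s\chi_q\le0.6T)}\to0,$$

where $s$ and $T$ are held fixed in the two probabilities. ∎

### A.5 Proof of Proposition 3

Assume without loss of generality that $\Delta>0$, and condition on $\mathbf U$. When $V=v>0$, the p-value is

$$p(v)=\frac{\gamma_0(\mathcal V\cap[v,\infty))}{\gamma_0(\mathcal V\cap[0,\infty))}.$$

Let $B=\{v\in\mathcal V:v\ge\Delta/2,\ p(v)>\alpha\}$, and let $t=2s^2\log(1/\alpha)/\Delta$. We claim that $B$ has Lebesgue measure at most $t$.

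If not, then there is $v\in B$ for which $B\cap[\Delta/2,v]$ has measure at least $t$. In particular, $v-t\ge\Delta/2$. The density of $\gamma_0$ decreases on $[0,\infty)$, so $\gamma_0(\mathcal V\cap[0,v])\ge\gamma_0([v-t,v])$. Therefore

$$p(v)\le\frac{\gamma_0([v,\infty))}{\gamma_0([v-t,\infty))}\le e^{-t(v-t)/s^2}\le\alpha,$$

which is a contradiction.

Thus $\gamma_\Delta(B)\le t/(s\sqrt{2\pi})\le\log(1/\alpha)/\zeta$. Adding $\mathbb P(V<\Delta/2)=\Phi(-\zeta/2)$ completes the proof. ∎

### A.6 Proof of Theorem 2

We begin with a deterministic fact about the two linkages.

**Lemma A.2.** *Suppose that one-dimensional data are divided into pieces by empty intervals of length at least $\ell$.*

*(i) If every piece has diameter less than $\ell$, then all pieces are assembled before any two are joined.*

*(ii) If there are more than $K$ pieces, then any two of the $K$ final clusters have dissimilarity at least $\ell^2$.*

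*Proof.* Subsets of different pieces have dissimilarity at least $\ell^2$. Subsets of the same piece have dissimilarity at most its squared diameter. This gives (i).

For (ii), one of the first $n-K$ merges joins different pieces, and the first such merge has height at least $\ell^2$. It remains to note that the smallest current dissimilarity never decreases. For average linkage, new dissimilarities are convex combinations of old ones. For centroid linkage on the line, the new centroid lies between the two merged centroids, and no other centroid does. ∎

**Part (a).** Call the data *clean* if every observation is within $0.05\delta$ of its mean. This fails with probability at most $2ne^{-0.00125\delta^2}=o(1/m)$.

For clean data, Lemma A.2(i) shows that the algorithm first assembles the $5m$ true clusters. At that point,

$$Y_j=\min\{d(\{j\},\mathcal H_j^-),\ d(\{j\},\mathcal H_j^+)\}\le(1.1\delta)^2.$$

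Every pair not of the form $\{j\},\mathcal H_j^\pm$ has centroids at least $1.3\delta$ apart. For large $m$, this remains true after single observations are absorbed into their neighbors.

So the next $m-1$ merges absorb the single observations in increasing order of $Y_j$. For clean data, therefore,

$$A_j\text{ occurs}\iff Y_j=\max_kY_k.\tag{A.6}$$

The $Y_j$ are independent and have a common continuous distribution. This proves (a).

**Part (c).** For each $j$ we have $\zeta\ge\delta/\sqrt2$. Summing Proposition 3 over $j$ bounds the probability of selecting and failing to reject by $O(m/\delta)\to0$.

**Part (b).** Here $\delta=o(m)$. We treat $j=1$; the estimates are the same for every $j$.

*Step 1: a change of measure.* Put $Z_j=X_j-c_j$. Changing $\mu_1$ from $c_1$ to $c_1-\delta$ makes the null hypothesis true. The corresponding likelihood ratio is proportional to $e^{-\delta Z_1}$. So validity gives

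$$\mathbb E\big[(\psi-\alpha)e^{-\delta Z_1}\mathbb 1_{A_1}\big]\le0,$$

where the expectation is under the original means. Hence

$$\mathbb E[(\psi-\alpha)\mathbb 1_{A_1}]\le\int r(z)w(z)\,dz,\tag{A.7}$$

where $r(z)=\mathbb P(A_1\mid Z_1=z)$, $w(z)=|e^{-\delta z}-1|\varphi(z)$, and $\varphi$ is the standard normal density. By part (a), it suffices to show that this integral is $o(1/m)$.

We have $w(z)\le\varphi(z)$ for $z\ge0$, and

$$w(z)\le e^{\delta^2/2}\varphi(z+\delta)\qquad\text{for } z<0.\tag{A.8}$$

Define three intervals:

$$I_1=[-0.001\delta,\,0.001\delta],\qquad I_2=(-1.999\delta,\,-0.001\delta),\qquad I_3=[-2.1\delta,\,-1.999\delta].$$

Outside their union, the integral of $w$ is at most $2e^{-c\delta^2}=o(1/m)$.

We will also use the errors of the two inner groups,

$$\xi_j=\sum_{\mathcal H\in\{\mathcal H_j^-,\mathcal H_j^+\}}\big(|\bar X_{\mathcal H}-\bar\mu_{\mathcal H}|+|S^2_{\mathcal H}-1|\big).$$

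These groups have size $m^2$, so Gaussian and chi-squared tail bounds give

$$\mathbb P(\xi_j\ge t)\le Ce^{-cmt}\qquad\text{for } t\ge0.\tag{A.9}$$

*Step 2: the interval $I_2$.* Call a unit $j\ge2$ *tight* if all its observations are within $10^{-4}\delta$ of their means. Units fail to be tight independently, each with probability at most $e^{-c\delta^2}$. Consider the following three events:

- fewer than $m/10$ of the units $j\ge2$ fail to be tight;
- every observation other than the first is within $2\delta$ of its mean;
- $\xi_1\le10^{-4}\delta$.

Their complements have probabilities at most $2^me^{-cm\delta^2/10}$, $2ne^{-2\delta^2}$ and $Ce^{-cm\delta}$. For large $m$, each of these is below $e^{-\delta^2}$.

Suppose that all three events occur and $z\in I_2$. Then empty intervals of length at least $0.9998\delta$ divide the data into at least $5(0.9m-1)>K$ pieces. On the other hand, for large $m$,

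$$d(\{1\},\mathcal H_1^-)\le(0.999\delta+\xi_1)^2+1+\xi_1<(0.9998\delta)^2.$$

By Lemma A.2(ii), $A_1$ does not occur. Hence $r\le3e^{-\delta^2}$ on $I_2$. By (A.8), this interval contributes at most $3e^{-\delta^2/2}=o(1/m)$.

*Step 3: discarding large errors on $I_1$ and $I_3$.* Let $E$ be the event that every observation other than the first is within $0.05\delta$ of its mean. On $I_1\cup I_3$ we have $w\le e^{0.001\delta^2}$. So the part of the integral over these intervals that comes from $E^c$ is at most

$$\delta\, e^{0.001\delta^2}\cdot2ne^{-0.00125\delta^2}=o(1/m).$$

It remains to bound $r_E(z)=\mathbb P(A_1\cap E\mid Z_1=z)$.

*Step 4: the interval $I_3$.* On $E$, observation 1 and the left outer group of unit 1 form a piece of diameter at most $0.56\delta$. With the other true clusters, this gives $5m-1\ge K$ pieces, separated by at least $0.9\delta$. By Lemma A.2(i), $\{1\}$ is not a final cluster. So $r_E=0$ on $I_3$.

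*Step 5: the interval $I_1$.* On $E$, the data are clean. For $u\ge1$ and $t\ge-1$ we have $|\sqrt{u^2+t}-u|\le|t|$. Applying this to (6) gives

$$\Big|\sqrt{Y_j-\beta}-(\delta-|Z_j|)\Big|\le\xi_j.$$

By (A.6), the event $A_1$ then requires $|z|-\xi_1\le|Z_j|+\xi_j$ for every $j\ge2$. Therefore

$$r_E(z)\le\mathbb P(\xi_1\ge|z|/2)+\mathbb P(|Z_2|+\xi_2\ge|z|/2)^{m-1}.\tag{A.10}$$

We claim that $\mathbb P(|Z_2|+\xi_2\ge t)\le e^{-ct}$ for all $t\ge C/m$. For $t$ above a large constant $t_0$, this follows from (A.9) and the Gaussian tail. For $C/m\le t\le t_0$, independence and (A.9) give

$$\mathbb P(|Z_2|+\xi_2<t)\ge\mathbb P(|Z_2|<t/2)\,\mathbb P(\xi_2<t/2)\ge ct,$$

which proves the claim.

Combining the claim with (A.9) and (A.10), and enlarging $C$ to cover small $|z|$, we obtain $r_E(z)\le Ce^{-cm|z|}$ throughout $I_1$. Since $w(z)\le\delta|z|e^{\delta|z|}$ and $\delta=o(m)$,

$$\int_{I_1}r_E(z)w(z)\,dz\le C\delta\int_{\mathbb R}|z|\,e^{-(cm-\delta)|z|}\,dz=O(\delta/m^2)=o(1/m).$$

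The integral in (A.7) is thus $o(1/m)$, and it does not depend on the test. Dividing by $\mathbb P(A_1)\sim1/m$ gives the bound on conditional power. Summing over $j$ gives the bound for the selected pair. ∎
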